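# A traveling salesman theorem for density ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge of a kernel-smoothed distribution is always defined, but existing theory relates it to the distribution only under smoothness assumptions. We determine this relation without them, for the Gaussian kernel. There are three main results. First, for a distribution with one-dimensional mass scaling, the mean squared distance from the data to the ridge, rescaled and integrated over bandwidths, is comparable to the length of the shortest curve through the support. The same holds for estimated ridges. Second, for an arbitrary distribution, square summability of this distance and a condition on the height of the smoothed density identify exactly the part carried by curves of finite length. Third, at almost every point of that part, the ridge estimated from noisy data is asymptotically normal and the bootstrap is valid.

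*Key words and phrases.* Ridge, filament, rectifiability, kernel density estimation, bootstrap.

## 1. Introduction

Density ridges are widely used to find filaments in point clouds. Chen, Genovese and Wasserman (2015) proposed to do inference for the *smoothed ridge* $R_h$, the ridge of the mean $p_h$ of a kernel density estimator. One of their reasons was that $R_h$ exists even when the distribution $P$ has no smooth ridge of its own.

This raises the question of what $R_h$ says about such a $P$. Real filaments have corners, junctions and endpoints, and they sit in clutter, so one wants to know that ridges follow them. One also wants the converse: if the ridges fit the data well, is there a filament? This is not obvious, since $R_h$ can fill an open set.

We answer both questions in terms of the scaled residual
$$\delta_h(x)=\min\{1,\ d(x,R_h)/h\}.$$

*Result 1: Residuals measure length (Theorems 2 and 3).* Suppose that balls of radius $t\le1$ centered on the support have mass of order $t$. Then
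$$1+\int_0^1 \mathbb E\,\delta_h(X)^2\,\frac{dh}{h}\ \asymp\ 1+\text{length of the shortest curve containing the support}.$$
No smoothness, reach or eigengap is assumed. The same comparison holds for estimated ridges, down to resolution $\log n/n$.

*Result 2: What ridges detect (Theorem 4).* Let $P$ be any distribution on $\mathbb R^d$. Up to a null set, its one-dimensional rectifiable part consists of the points $x$ at which
$$p_h(x)\asymp h^{1-d}\ \text{ as }h\to0\qquad\text{and}\qquad\int_0^1\delta_h(x)^2\,\frac{dh}h<\infty .$$
For ridges of dimension $s\ge2$ the characterization includes one further condition.

*Result 3: Limiting distribution and bootstrap (Theorem 5).* Suppose the data are observed with small Gaussian noise. At almost every point of the rectifiable part, the estimated ridge is asymptotically normal at a rate that involves only $s$, and bootstrap confidence balls have asymptotically exact coverage.

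The converse directions rest on a rigidity property (Theorem 1): a measure with one-dimensional scaling that lies on its own ridge at every bandwidth is nearly straight somewhere.

*Related work.* Genovese et al. (2014) showed that ridges approximate a hidden manifold of positive reach. Qiao and Yao (2026) obtain the leading bias and intrinsic rates for log-density ridges near a $C^2$ manifold. Distribution theory for smooth densities is due to Chen, Genovese and Wasserman (2015), Qiao and Polonik (2016) and Qiao (2021). Qiao (2023) allows intersections, under eigengap and margin conditions. A related squared distance is used for bandwidth selection by Chen, Genovese, Ho and Wasserman (2015). We know of no earlier result that deduces the existence of a filament from the position of the ridges.

In geometric measure theory, Jones (1990) and Okikiolu (1992) characterized length by distances to best-fitting lines. Versions for measures are due to David and Semmes (1991), Pajot (1997), Badger and Schul (2016), Tolsa (2015) and Azzam and Tolsa (2015). Our proofs end by reducing to these theorems.

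The closest criterion to ours is that of Mayboroda and Volberg (2009) and Villa (2019), which uses the displacement of the local center of mass; see also Tolsa and Toro (2015). Their coefficients are linear in the measure. The ridge residual is nonlinear, and it ignores displacement along a direction chosen by the data. It vanishes for every measure on a line, and for some measures that are not flat.

*Outline.* Section 2 gives definitions and Section 3 states the results. Section 4 contains examples and Section 5 the proofs.

## 2. Background

### 2.1. Density ridges

Fix $1\le s<d$. Let $q>0$ be smooth, with gradient $g$, Hessian $H$ and Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Call $x$ *aligned* for $q$ if $g(x)$ lies in the span of the first $s$ vectors of some correspondingly ordered orthonormal eigenbasis of $H(x)$. This is a closed condition on $(g,H)$. The ridge is
$$\operatorname{Ridge}(q)=\{x:\ x\text{ is aligned and }\lambda_{s+1}(x)<0\}.$$
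Where $\lambda_s>\lambda_{s+1}$, let $\Pi_q$ be the projection onto the last $d-s$ eigenvectors and put $G_q=\Pi_qg/q$. There, alignment means $G_q=0$.

### 2.2. Smoothed ridges and residuals

Let $\phi_h$ be the $N(0,h^2I)$ density. For a probability measure $P$, set $p_h=P\star\phi_h$ and $R_h=\operatorname{Ridge}(p_h)$, and define
$$J(x)=\int_0^1\delta_h(x)^2\frac{dh}h,\qquad \mathcal E_r(P)=\int_r^1\!\!\int\delta_h^2\,dP\,\frac{dh}h .$$
The set $\{(y,h):y\in R_h\}$ is $\sigma$-compact, so $\delta_h(x)$ is jointly Borel.

Balls are closed, and measures converge vaguely. We rescale a measure by
$$\mu_{x,h}(B)=h^{-s}\mu(x+hB).$$
Then $P_{x,h}\star\phi_1(y)=h^{d-s}p_h(x+hy)$, and this function has ridge $(R_h-x)/h$.

### 2.3. Length and rectifiability

Let $\ell_r(S)$ be the infimum of the lengths of curves that pass within distance $r$ of every point of $S$.

Write $\mathcal H^s$ for Hausdorff measure. Consider the Borel sets $F$ that are covered by countably many $s$-dimensional Lipschitz graphs and satisfy $P|_F\ll\mathcal H^s$. They are closed under countable unions, so one of them has maximal mass. We call it the *$s$-rectifiable part* $F_s$ of $P$. It is unique up to null sets.

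At $P$-almost every $x\in F_s$ there are an $s$-dimensional subspace $T_x$ and a number $0<\vartheta(x)<\infty$ such that
$$P_{x,h}\to\vartheta(x)\,\mathcal H^s|_{T_x}\qquad(h\to0).\tag{1}$$
This follows from Simon (1983, Theorem 11.6) and the Besicovitch density theorem.

## 3. Main results

### 3.1. Assumptions

Theorems 2 and 3 use a condition on mass alone. For $A\ge1$ and $0\le r\le 1$, call $P$ *$(A,r)$-regular* if its support $S$ has diameter at most $A$ and
$$t/A\le P(B(x,t))\le At\qquad(x\in S,\ r\le t\le1).$$

Theorems 4 and 5 assume nothing about $P$. The following properties of a point $x$ appear in the criterion of Theorem 4.

**(D)** $0<\liminf_{h\to0}h^{d-s}p_h(x)\le\limsup_{h\to0}h^{d-s}p_h(x)<\infty$.

**(N)** For some $c>0$ and some sequence $h_j\to0$, the functions $q=p_{h_j}$ satisfy $\lambda_s(x)-\lambda_{s+1}(x)\ge c\,q(x)/h_j^2$, and the $(d-s)$th largest singular value of $\nabla G_q(x)$ is at least $c/h_j^2$.

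The lower bound in (D) corresponds to the density threshold that is applied to ridges in practice. Property (N) is the usual nondegeneracy of a ridge, but along only one sequence of bandwidths.

### 3.2. Measures that lie on their own ridges

A nonzero measure $\nu$ is *$s$-regular* if, for some $A$, we have $t^s/A\le\nu(B(y,t))\le At^s$ for all $y\in\operatorname{supp}\nu$ and all $t>0$. It is *balanced* if every point of its support is aligned for $\nu\star\phi_t$, for every $t>0$.

**Theorem 1** (Rigidity). *Let $s=1$, and let $\nu$ be $1$-regular and balanced. Then some limit of measures $\nu_{y_j,t_j}$, with $y_j\in\operatorname{supp}\nu$ and $t_j>0$, is carried by a line.*

### 3.3. Residuals and length

**Theorem 2** (Traveling salesman theorem for ridges). *Let $s=1$, and let $P$ be $(A,r)$-regular with support $S$. There is a constant $C$, depending only on $A$ and $d$, such that*
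$$C^{-1}\{1+\ell_r(S)\}\le1+\mathcal E_r(P)\le C\{1+\ell_r(S)\}.$$
*When $r=0$, both sides may be infinite.*

The upper bound controls the bias of smoothed ridges. If $r=0$ and $S$ lies on a curve of length $L$, then $\mathbb E\,\delta_h(X)^2\le\varepsilon^2$ outside a set of bandwidths of $dh/h$-measure at most $C(1+L)/\varepsilon^2$. The lower bound shows that ridges cannot fit well by accident.

Now let $X_1,\dots,X_n$ be a sample from $P$, with $n\ge2$. Suppose we observe arbitrary points $Y_i$ with $|Y_i-X_i|\le\sigma$. Let $\hat\delta_h$ be the scaled residual from the ridge of the estimator $n^{-1}\sum_i\phi_h(\cdot-Y_i)$.

**Theorem 3** (Estimated ridges). *Let $s=1$, and let $P$ be $(A,0)$-regular with support $S$. Put $r_n=C(\sigma+\log n/n)$, with $C=C(A,d)$ large. With probability at least $1-n^{-2}$, for all $r\in[r_n,1]$,*
$$1+\int_r^1\frac1n\sum_{i=1}^n\hat\delta_h(Y_i)^2\frac{dh}h\ \asymp\ 1+\int_r^1\!\!\int\hat\delta_h^2\,dP\,\frac{dh}h\ \asymp\ 1+\ell_r(S),$$
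*with constants depending only on $A$ and $d$.*

*In particular, let $\sigma\to0$ and $r=r_n$. Almost surely, the statistic on the left stays bounded if $S$ lies on a curve of finite length, and tends to infinity otherwise.*

### 3.4. What smoothed ridges detect

**Theorem 4** (Characterization). *Let $P$ be any probability measure on $\mathbb R^d$. The following hold for $P$-almost every $x$.*

1. *For $s=1$: $x\in F_1$ if and only if (D) holds and $J(x)<\infty$.*
2. *For every $s$: $x\in F_s$ if and only if (D) and (N) hold and $J(x)<\infty$.*

**Remark 1.** We do not know whether (N) can be omitted when $s\ge2$. The only missing ingredient is the analogue of Theorem 1.

### 3.5. Limiting distribution and bootstrap

Fix $a\in(0,1)$ and let $h=h_n$. We observe $Y_i=X_i+\sqrt a\,hZ_i$, where the $X_i\sim P$ and $Z_i\sim N(0,I)$ are all independent. We use the Gaussian kernel estimator with bandwidth $\sqrt{1-a}\,h$, whose mean is $p_h$.

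Let $x_h$, $\hat x$ and $\hat x^*$ be the points nearest to $x$ on $R_h$, on the estimated ridge, and on the ridge estimated from a bootstrap resample of the $Y_i$.

**Theorem 5** (Local uncertainty). *Let $P$ be any probability measure, and suppose $h\to0$ and $nh^s\to\infty$. For $P$-almost every $x\in F_s$, the three nearest points exist and are unique with probability tending to one, and*
$$\sqrt{nh^{s-2}}\,(\hat x-x_h)\rightsquigarrow N\Big(0,\frac{v}{\vartheta(x)}\Pi_{T_x^\perp}\Big),\qquad v=\frac{a}{\{4\pi(1-a)\}^{s/2}(1-a^2)^{(d-s+2)/2}},$$
*where $\Pi_{T_x^\perp}$ is the projection onto $T_x^\perp$. The conditional law of $\sqrt{nh^{s-2}}(\hat x^*-\hat x)$ has the same limit in probability. Hence, if $\hat t_\alpha$ is the bootstrap $(1-\alpha)$-quantile of $|\hat x^*-\hat x|$, then*
$$\mathbb P\{x_h\in B(\hat x,\hat t_\alpha)\}\to1-\alpha.$$

**Remark 2.** For a fixed smooth density, the error in the Hessian dominates unless the gradient vanishes on the ridge [Qiao (2021, 2023)]. Here (1) makes the rescaled gradient vanish in the limit. The linearization therefore involves only the gradient, as in Chen, Genovese and Wasserman (2015).

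## 4. Examples

*Networks in clutter.* Mix a distribution that has a density with respect to length on countably many Lipschitz curves with any absolutely continuous clutter. The curves may have corners and crossings, and may be dense in space. By Theorem 4, conditions (D) and $J<\infty$ separate the two components up to a null set.

*A Cantor set.* The natural measure on the planar four-corner Cantor set is $(A,0)$-regular, so $p_h$ has the height that a filament would give it. It has no rectifiable part, so $J=\infty$ almost everywhere. Here $1+\ell_r\asymp1+\log(1/r)$, and with $\sigma=0$ the statistic in Theorem 3 grows like $\log n$.

*A cross.* For length measure on the two axes of $\mathbb R^2$, the smoothed density is proportional to $e^{-x_1^2/2h^2}+e^{-x_2^2/2h^2}$. Both axes lie on its ridge for every $h$. Thus residuals do not control flatness scale by scale.

*A normal distribution.* If $P=N(0,I)$, then $R_h=\mathbb R^d$ and $J\equiv0$. Thus (D) cannot be omitted from Theorem 4.

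## 5. Proofs

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $A$ and $d$. For a measure $\mu$, let $\delta(y)=\min\{1,d(y,\operatorname{Ridge}(\mu\star\phi_1))\}$, and define its flatness and its residual by
$$b(\mu)^2=\min_L\int d(y,L)^2e^{-|y|}\,d\mu(y),\qquad\rho(\mu)^2=\delta(0)^2+\int_{B(0,1)}\delta^2\,d\mu .$$
The minimum is over $s$-dimensional linear subspaces. Write $b(x,h)=b(P_{x,h})$ and $\rho(x,h)=\rho(P_{x,h})$. From the definition,
$$b(\mu_{0,t})^2\le t^{-s-2}b(\mu)^2\qquad(0<t\le1).\tag{2}$$

We use the following facts about limits throughout. Suppose $\mu_j\to\nu$ and $\mu_j(B(0,t))\le At^s$ for $t\ge1$. Then $\mu_j\star\phi_t(y)$, all its derivatives, and $b((\mu_j)_{y,t})$ converge locally uniformly in $(y,t)$. Every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\mu_j$. Consequently the balanced measures that are $s$-regular with a given constant, and have $0$ in their support, form a compact set.

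**Proof of Theorem 1.** Let $\mathcal C$ be the closure of $\{\nu_{y,t}:y\in\operatorname{supp}\nu,\ t>0\}$. It is compact, and its members are balanced and $1$-regular with a common constant. It is invariant under $\mu\mapsto\mu_{y,t}$ for $y\in\operatorname{supp}\mu$.

Let $V$ be a linear subspace of least dimension $k$ that carries a member of $\mathcal C$. Let $\mathcal C_V$ be the set of members carried by $V$; it is also compact and invariant. Suppose that $k\ge2$. For $\mu\in\mathcal C_V$ and $x\in V$, put
$$\Theta(\mu,x,t)=t^{-1}\int e^{-|y-x|^2/2t^2}\,d\mu(y).$$

*Step 1—The ridge equation holds everywhere.* Let $\mu\in\mathcal C_V$. If a smooth function $\psi$ on $V$ vanishes on $\operatorname{supp}\mu$, then so does $\nabla\psi$. Indeed, if $\nabla\psi(y)\ne0$ at a support point, a limit of $\mu_{y,t}$ as $t\to0$ is carried by a hyperplane of $V$, contrary to the choice of $k$. By induction, all derivatives of $\psi$ vanish on the support. If $\psi$ is real analytic, it is therefore zero.

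Let $g$ and $H$ be the gradient and Hessian on $V$ of $q=\Theta(\mu,\cdot,1)$. On $V\times V^\perp$, the function $\mu\star\phi_1$ is a multiple of $q(x)e^{-|z|^2/2}$. Since $\mu$ is balanced, $Hg\wedge g=0$ on its support. This expression is analytic, so
$$Hg\wedge g=0\quad\text{on all of }V.\tag{3}$$

*Step 2—Some member has a nondegenerate mode.* We maximize $\Theta$ over $\mathcal C_V\times V\times(0,\infty)$. Maximizing over centers and scales is borrowed from the entropy of Colding and Minicozzi (2012).

By invariance we may take $t=1$ and assume that $0$ is a support point nearest to $x$. Then $\Theta\le Ce^{-|x|^2/4}$, so the maximum is attained at some $(\mu,x_0,1)$.

Let $\Lambda$ be the second moment matrix of $y-x_0$ on $V$, under the probability measure proportional to $e^{-|y-x_0|^2/2}d\mu(y)$. Stationarity in $x$ gives $g(x_0)=0$, and stationarity in $t$ gives $\operatorname{tr}\Lambda=1$. The support contains $0$, so by minimality of $k$ it lies in no affine hyperplane of $V$. Hence $\Lambda$ is positive definite. Since $k\ge2$, all its eigenvalues are less than one. Thus $H(x_0)=q(x_0)(\Lambda-I)$ is negative definite.

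*Step 3—That member is rotation invariant.* Gradient ascent paths of $q$ that start near $x_0$ converge to $x_0$. Along such a path $\dot g=Hg$, which is parallel to $g$ by (3). The paths are therefore straight, so $g(x)\wedge(x-x_0)=0$ near $x_0$. By analyticity this holds on $V$, and $q$ is radial about $x_0$. Gaussian convolution is injective on tempered measures, so $\mu$ is rotation invariant about $x_0$.

The support is thus a union of concentric spheres. One has positive radius, because $\mu$ has no atoms. By regularity the support has locally finite $\mathcal H^1$ measure. Hence $k=2$, and that circle is isolated in the support. A blow-up at one of its points is carried by a line, a contradiction. So $k=1$. $\square$

Before proving Theorem 2 we give two lemmas, valid for every $s$. Let $\mathcal M_A$ be the class of measures with $\mu(B(0,t))\le At^s$ for $t\ge1$ and
$$\int d(y,L')^2e^{-|y|^2/2}\,d\mu(y)\ge1/A\quad\text{for every affine $(s-1)$-plane }L'.\tag{4}$$

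**Lemma 6** (The ridge of a nearly flat measure). *There are $\varepsilon,\eta\in(0,1/2)$, depending only on $A$ and $d$, with the following property. Let $\mu\in\mathcal M_A$ have $b=b(\mu)\le\varepsilon$, with optimal subspace $L$, and use coordinates $(u,z)\in L\times L^\perp$. In $U=\{|u|\le\eta,|z|\le\eta\}$, the ridge of $\mu\star\phi_1$ is the graph $z=f(u)$, $|u|\le\eta$, of a function with $\|f\|_{C^2}\le Cb$.*

*In particular, $\delta(0)\le Cb(\mu)$ for all $\mu\in\mathcal M_A$.*

**Proof.** Let $\pi$ be the probability measure proportional to $e^{-|y|^2/2}d\mu$. The normalizing constant lies in $[c,C]$, by the growth bound, (4) and Cauchy–Schwarz. Up to a constant factor, $\mu\star\phi_1$ equals
$$q(x)=e^{-|x|^2/2}\int e^{x\cdot y}\,d\pi(y).$$
Define $q_0$ in the same way, replacing $y$ in the exponent by its projection $y_L$ onto $L$. On $B(0,1)$ both functions are at least $c$ and have $C^5$ norm at most $C$. By the mean value theorem and Cauchy–Schwarz,
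$$\|q-q_0\|_{C^5(B(0,1))}\le C\int d(y,L)(1+|y|)^5e^{|y|}\,d\pi\le Cb.\tag{5}$$

Let $m$ and $\Sigma$ be the mean and covariance of $y_L$ on $L$, and put $\Lambda=\Sigma+mm^T$. For $L'\subset L$ we have $d(y,L')^2=d(y_L,L')^2+d(y,L)^2$. So (4) gives $\Sigma\ge cI$ when $\varepsilon$ is small.

The Hessian of $q_0$ at $0$ is $\operatorname{diag}(\Lambda-I,-I)$. For small $\eta$ and $\varepsilon$, both $q$ and $q_0$ therefore satisfy, throughout $U$,
$$\lambda_s-\lambda_{s+1}\ge c,\qquad\lambda_{s+1}<0,\qquad\|\Pi-\Pi_{L^\perp}\|\le\tfrac12.$$
Hence the ridge of $q$ in $U$ is the zero set of $\Phi=\Pi_{L^\perp}G_q$. Define $\Phi_0$ from $q_0$ likewise. Spectral projections are smooth under the gap, so (5) gives $\|\Phi-\Phi_0\|_{C^2(U)}\le Cb$ and $\|\Phi_0\|_{C^3(U)}\le C$.

Since $q_0(u,z)=q_0(u,0)e^{-|z|^2/2}$ is even in $z$, we have $\Phi_0(u,0)=0$. At $(0,z)$, up to $O(|z|^2)$,
$$\nabla q_0=\begin{pmatrix}m\\-z\end{pmatrix},\quad\nabla^2q_0+I=\begin{pmatrix}\Lambda&-mz^T\\-zm^T&0\end{pmatrix},\quad\Pi_{q_0}=\begin{pmatrix}0&\Lambda^{-1}mz^T\\zm^T\Lambda^{-1}&I\end{pmatrix}.$$
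Thus $\partial_z\Phi_0(0)=-\kappa I$, where
$$\kappa=1-m^T\Lambda^{-1}m=(1+m^T\Sigma^{-1}m)^{-1}\ge c.$$

Decrease $\eta$, and then $\varepsilon$, so that $z\mapsto z+\Phi(u,z)/\kappa$ is a $\frac12$-contraction of $\{|z|\le\eta\}$ into itself. Its unique fixed point $f(u)$ satisfies $|f(u)|\le2|\Phi(u,0)|/\kappa\le Cb$. On the graph of $f$, both $\partial_u\Phi$ and $\partial_u^2\Phi$ are $O(b)$, because the same derivatives of $\Phi_0$ vanish at $z=0$. Differentiating $\Phi(u,f(u))=0$ twice gives $\|f\|_{C^2}\le Cb$.

The last assertion follows when $b\le\varepsilon$, and is trivial otherwise. $\square$

The next lemma is an improvement of flatness in the manner of Allard (1972). The ridge serves as the comparison surface.

**Lemma 7.** *There are $\varepsilon,\theta\in(0,1/2)$, depending only on $A$ and $d$, with the following property. If $\mu\in\mathcal M_A$, $\mu(B(0,t))\le At^s$ for $t\ge\theta$, and $b(\mu)\le\varepsilon$, then*
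$$b(\mu_{0,\theta})^2\le\tfrac14b(\mu)^2+C\rho(\mu)^2 .$$

**Proof.** In Lemma 6, decrease $\varepsilon$ so that $|f(0)|\le\eta/3$ and $f$ is $1$-Lipschitz. Let $T$ be the graph of the linear map $\nabla f(0)$.

If $|y|\le\eta/3$, every ridge point at least as close to $y$ as $(0,f(0))$ lies in $U$. So a nearest ridge point has the form $(u,f(u))$, with $|u|\le|y|+\delta(y)$. Taking $y=0$ shows that $|f(0)|\le2\delta(0)$. Taylor's theorem now gives
$$d(y,T)\le C\{\delta(y)+\delta(0)+b|y|^2\}\qquad(|y|\le\eta/3).$$
For $|y|>\eta/3$, use $d(y,T)\le d(y,L)+Cb|y|$ and $e^{-|y|/\theta}\le e^{-\eta/(6\theta)}e^{-|y|}$. The growth bound gives $\int|y|^4e^{-|y|/\theta}d\mu\le C\theta^{s+4}$. Therefore
$$b(\mu_{0,\theta})^2\le\theta^{-s-2}\!\int d(y,T)^2e^{-|y|/\theta}d\mu\le C\theta^{-s-2}\rho^2+C\{\theta^2+\theta^{-s-2}e^{-\eta/(6\theta)}\}b^2,$$
with $C$ independent of $\theta$. Choose $\theta$ small. $\square$

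**Proof of Theorem 2.** Put
$$\mathcal B=\int_r^1\!\!\int b(x,h)^2\,dP(x)\frac{dh}h.$$
We compare both $1+\mathcal E_r$ and $1+\ell_r(S)$ with $1+\mathcal B$. For $x\in S$ and $h\ge r$ we have $b(x,h)\le C$. So a range of bandwidths of bounded $dh/h$-measure can always be discarded.

*Step 1—Flatness bounds the residual.* Let $x\in S$ and $C_0r\le h\le1$, where $C_0\ge4A^2$. The ball $B(x,h)$ has mass at least $h/A$, while any ball of radius $h/(4A^2)$ has mass at most $h/(2A)$. Hence $P_{x,h}\in\mathcal M_{A'}$ for some $A'=A'(A)\ge A$.

Take $\varepsilon$ and $\theta$ from Lemma 7 for $A'$, and increase $C_0$ so that $C_0\ge1/\theta$. Both lemmas then apply to $P_{x,h}$. Lemma 6 gives $\mathcal E_r\le C(1+\mathcal B)$.

*Step 2—Small residuals produce a flat ball.* By translating the optimal line, we can choose $\gamma=\gamma(A,d)\in(0,1)$ so that
$$|b(x,h)-b(y,h)|\le\varepsilon/4\qquad(x,y\in S,\ |x-y|\le\gamma h,\ h\ge r).\tag{6}$$
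For $K\ge 2$ define
$$\omega(x,h)=\frac1h\int_{h/K}^{Kh}\!\int_{B(x,Kh)}\delta_t^2\,dP\,\frac{dt}t .$$
We claim that some $K=K(A,d)$ has the following property. If $x\in S$, $Kr\le h\le1/K$ and $\omega(x,h)\le1/K$, then
$$b(y,\theta^ih)\le\varepsilon/4\quad\text{for some }y\in S\cap B(x,\gamma h/2)\text{ and }i\ge1\text{ with }\theta^i\ge1/K.\tag{7}$$

Otherwise take a counterexample for each integer $K$. Along a subsequence, the corresponding measures $P_{x,h}$ converge to a $1$-regular $\nu$ with $0\in\operatorname{supp}\nu$. Fix $y\in\operatorname{supp}\nu$ and $t>0$. Each small neighborhood of $(y,t)$ has $P_{x,h}\otimes dt/t$-measure bounded below, while the integral of the squared residual over it tends to zero. So there are ridge points and bandwidths converging to $(y,t)$. Hence $\nu$ is balanced.

Apply Theorem 1 to a limit of $\nu_{0,t}$ as $t\to0$. It yields $y\in\operatorname{supp}\nu$ and $t>0$ for which $|y|$, $t$ and $b(\nu_{y,t})$ are all as small as we wish. By (2) we may take $t=\theta^i$. Then (7) holds for the counterexamples with large $K$, a contradiction.

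*Step 3—Counting the scales that are not flat.* For $h_0\in[\theta/K,1/K]$, put $h_j=\theta^jh_0$ and
$$\mathcal J=\{j\ge0:\ h_j\ge r\max(C_0,K/\gamma)\}.$$
Write $b_j,\rho_j,\omega_j$ for the functions of $x$ at bandwidth $h_j$. By Fubini's theorem and regularity,
$$\int\rho_j^2\,dP\le C\int\delta_{h_j}^2\,dP,\qquad\int\omega_j\,dP\le C\int_{h_j/K}^{Kh_j}\!\!\int\delta_t^2\,dP\,\frac{dt}t .$$
Averaging over $h_0$, we can choose it so that
$$\sum_{j\in\mathcal J}\int(\rho_j^2+\omega_j)\,dP\le C\mathcal E_r.\tag{8}$$

Say that $y\in S$ *drops* at $j$ if $b_j(y)>\varepsilon/2\ge b_{j+1}(y)$. Between two drops there is an index with $b_j(y)\le\varepsilon/2<b_{j+1}(y)$. At such an index in $\mathcal J$, Lemma 7 forces $\rho_j(y)^2\ge c$. Thus $y$ drops at most $1+C\sum_{\mathcal J}\rho_j(y)^2$ times in $\mathcal J$.

Fix $I$ with $\theta^I<1/K$, and let $D_j$ be the set of points that drop at some index in $[j,j+I)$. By (8),
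$$\sum_{\mathcal J}P(D_j)\le C(1+\mathcal E_r).$$

Let $W_j=\{x\in S:b_j(x)>\varepsilon,\ \omega_j(x)\le1/K\}$. For $j\in\mathcal J$ and $x\in W_j$, take $y$ and $i$ from (7). The ball $B(y,\gamma h_{j+i})$ lies in $B(x,\gamma h_j)$. By (6), every point of $S$ in this ball has $b_j>\varepsilon/2\ge b_{j+i}$, and so belongs to $D_j$. Hence
$$P(D_j\cap B(x,h_j))\ge ch_j.$$
Integrating over $x\in W_j$ and using Fubini gives $P(W_j)\le CP(D_j)$. With (8) and Markov's inequality,
$$\sum_{\mathcal J}P(b_j>\varepsilon)\le C(1+\mathcal E_r).$$

Finally, Lemma 7 and the bound $b\le C$ give, for $j\in\mathcal J$,
$$b_{j+1}^2\le\tfrac14b_j^2+C\rho_j^2+C\,1\{b_j>\varepsilon\}.$$
Integrate, sum over finite initial segments of $\mathcal J$, and absorb the first term on the right. By (2), $\mathcal B\le C(1+\mathcal E_r)$.

*Step 4—From flatness to length.* This step follows standard lines [David and Semmes (1991)]. Put
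$$\beta_E(B)=\inf_L\sup_{y\in E\cap B}d(y,L)/\operatorname{diam}B,$$
where $L$ ranges over lines, and $\beta_E(B)=0$ if $E\cap B=\emptyset$.

**Theorem 8** [Jones (1990), Okikiolu (1992)]. *For bounded $E\subset\mathbb R^d$,*
$$\ell_0(E)\asymp\operatorname{diam}E+\sum_Q\beta_E(3Q)^2\operatorname{side}(Q).$$
*The sum is over dyadic cubes, and the constants depend only on $d$.*

Write $\beta(x,t)=\beta_S(B(x,t))$ and $\mathcal B_\infty=\int_r^1\int\beta(x,t)^2\,dP\,dt/t$. For $r\le t\le1$, a $t$-separated subset of $S$ has at most $C/t$ points. Let $E$ be a maximal $r$-separated subset, with $E=S$ if $r=0$. Adding a detour to each point of $E$ shows that $1+\ell_r(S)\asymp1+\ell_0(E)$.

In Theorem 8, cubes of side below $cr$ contribute nothing. Each dyadic side contributes at most $C$, as do all sides above $1$ together. If $Q$ has side $t\in[r,1]$ and $3Q$ meets $S$, then $P(5Q)\asymp t$, and
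$$\beta_E(3Q)\le C\beta(x,Ct)\quad(x\in5Q),\qquad\beta(x,t/2)\le C\beta_E(3Q)+Cr/t\quad(x\in Q).$$
Summing gives $1+\ell_r(S)\asymp1+\mathcal B_\infty$. It remains to compare $\mathcal B_\infty$ with $\mathcal B$. Let $x\in S$ and $C_0r\le t\le1$.

Choose $x'\in S$ with $ct\le|x-x'|\le t$, and let $L$ be the line through $x$ and $x'$. For $y\in S\cap B(x,2^jt)$, the triangle $xx'y$ has area at most $C4^jt^2\beta(x,2^jt)$. So $d(y,L)\le C4^jt\beta(x,2^jt)$, and
$$b(x,t)^2\le C\sum_{j\ge0}2^{5j}e^{-2^{j-1}}\beta(x,2^jt)^2 .$$
Since $\beta(x,t)\le A/t$, integration gives $\mathcal B\le C(1+\mathcal B_\infty)$.

For the converse, let $t_i=2^{-i}t$, keeping the indices with $t_i\ge C_0r$. Put $w_0=b(x,t)$ and
$$w_i^2=t^{-1}\int_{B(x,2t)}b(\cdot,t_i)^2\,dP\qquad(i\ge1).$$
Given $y\in S\cap B(x,t)$, set $y_0=x$, and for $i\ge1$ choose $y_i\in S\cap B(y,t_i)$ with $b(y_i,t_i)^2\le A2^iw_i^2$. Let $L_i$ be the line through $y_i$ that is optimal for $b(y_i,t_i)$.

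By Chebyshev's inequality and the mass bounds of Step 1, $B(y,t_i)$ contains two points at least $ct_i$ apart that are within
$$e_i=Ct_i\{b(y_i,t_i)+b(y_{i+1},t_{i+1})\}$$
of both $L_i$ and $L_{i+1}$. It follows that $d(y,L_i)\le d(y,L_{i+1})+Ce_i$. Indeed, if $e_i\le ct_i/4$, the projection of $y$ onto $L_{i+1}$ is an affine combination, with bounded coefficients, of the projections of the two points. Otherwise $d(y,L_i)\le t_i\le Ce_i$.

Telescoping, with $d(y,L_i)\le t_i$ at the end, gives
$$\beta(x,t)\le Cr/t+C\sum_i2^{-i/2}w_i.$$
Also $\int w_i^2\,dP(x)\le C\int b(\cdot,t_i)^2\,dP$. Minkowski's inequality now gives $\mathcal B_\infty\le C(1+\mathcal B)$. $\square$

**Proof of Theorem 3.** Let $t_0=C'\log n/n$. Consider the balls of radii $2^kt_0\le4$ centered on a maximal $t_0$-separated subset of $S$. There are at most $Cn\log n$ of them. If $C'$ is large, Chernoff's inequality shows that, with probability at least $1-n^{-2}$, each contains between half and twice its expected number of the $X_i$.

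Let $\mathbb P_n$ be the empirical measure of the $Y_i$. On this event, comparison with the balls above gives
$$\mathbb P_n(B(x,t))\asymp P(B(x,t))\asymp t\qquad(d(x,S)\le\sigma,\ r_n\le t\le1).\tag{9}$$
So $\mathbb P_n$ is $(A'',r)$-regular for $r\ge r_n$, with $A''=A''(A,d)$. Its support is within Hausdorff distance $r_n$ of $S$. Adding at most $C/r$ detours of length $O(r)$ shows that $1+\ell_r$ is comparable for the two supports. Theorem 2, applied to $\mathbb P_n$, now compares the first and third quantities.

If $|x-y|\le r$, then $\hat\delta_h(x)^2\le2\hat\delta_h(y)^2+2(r/h)^2$. Integrate over such pairs with respect to $P\otimes\mathbb P_n$ and use (9). This gives
$$\int\hat\delta_h^2\,dP\le C\int\hat\delta_h^2\,d\mathbb P_n+C(r/h)^2,$$
and the same with the two measures exchanged. Hence the first two quantities are comparable.

The last assertion follows from the Borel–Cantelli lemma and Theorem 2, since $\mathcal E_r(P)\uparrow\mathcal E_0(P)$ as $r\downarrow0$. $\square$

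For Theorem 4 we recall two results. A *tangent measure* of $P$ at $x$ is a nonzero limit of $c_jP_{x,h_j}$ with $c_j>0$ and $h_j\to0$. Dilations and nonzero limits of tangent measures are again tangent measures. Consider the condition
$$0<\liminf_{t\to0}t^{-s}P(B(x,t))\le\limsup_{t\to0}t^{-s}P(B(x,t))<\infty.\tag{10}$$

**Theorem 9** [Preiss (1987); Mattila (1995), Lemma 14.7 and Theorem 14.16]. *At $P$-almost every $x$ satisfying (10), every tangent measure $\nu$ is $s$-regular, and $\nu_{y,1}$ is a tangent measure at $x$ for every $y\in\operatorname{supp}\nu$.*

**Theorem 10** [Azzam and Tolsa (2015), Theorem 1.1]. *Let $\mu$ be a finite measure. Suppose that, for $\mu$-almost every $x$, we have $0<\limsup_{t\to0}t^{-s}\mu(B(x,t))<\infty$ and*
$$\int_0^1\inf_L\int_{B(x,t)}d(y,L)^2\,d\mu(y)\,\frac{dt}{t^{s+3}}<\infty,$$
*where $L$ ranges over affine $s$-planes. Then the $s$-rectifiable part of $\mu$ has full measure.*

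**Proof of Theorem 4.** We have $h^{d-s}p_h(x)=\int\phi_1\,dP_{x,h}$, so the upper bounds in (D) and (10) are equivalent. When they hold, the integral outside a large ball is uniformly small, and the lower bounds are equivalent too. Thus (D) is the same as (10).

Under (10), every sequence $P_{x,h_j}$ with $h_j\to0$ has a subsequence with a nonzero limit, and every tangent measure is a multiple of such a limit.

Moreover, at almost every point satisfying (10), there is $A=A(x)$ such that, for all small $h$, $P_{x,h}\in\mathcal M_A$ and the growth bound holds at every radius. The growth bound is clear. If (4) failed for every $A$, some tangent measure would be carried by an affine $(s-1)$-plane. That is impossible for an $s$-regular measure.

Steps 1–3 prove sufficiency. Let $E_0$ be the set where (D) holds, $J<\infty$ and, if $s\ge2$, (N) holds.

*Step 1—Averaged residuals.* Up to a null set, $E_0$ is a countable union of compact sets $E$ on which, for some $M$, we have $J\le M$ and $P(B(x,t))\le Mt^s$ for all $t$.

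For any $y$, $P(E\cap B(y,h))$ is at most $M(2h)^s$, and it vanishes unless $h\ge d(y,E)$. If $e\in E$ is nearest to $y$, then $\delta_h(y)\le\delta_h(e)+d(y,E)/h$. By Fubini's theorem,
$$\int_E\int_0^1\rho(x,h)^2\frac{dh}h\,dP(x)\le M+2^sM\int\!\!\int_{d(y,E)\le h\le1}\delta_h(y)^2\frac{dh}h\,dP(y)\le M+2^sM(2M+1).$$
So $\int_0^1\rho(x,h)^2\,dh/h<\infty$ almost everywhere on $E_0$. Fix such an $x$ at which Theorem 9 holds.

*Step 2—A flat tangent measure.* Let $\nu=\lim P_{x,h_j}$. Since $J(x)<\infty$, we have $\int_{1/K}^K\delta_{th_j}(x)^2\,dt/t\to0$ for every $K$. By Fatou's lemma, $0$ is aligned for $\nu\star\phi_t$ for almost every $t$, and hence for every $t$. This holds for all tangent measures at $x$. By Theorem 9, all of them are balanced.

If $s=1$, Theorems 1 and 9 give a tangent measure carried by a line.

If $s\ge2$, take $\nu$ along a subsequence of the bandwidths in (N). Near $0$, the map $G_{\nu\star\phi_1}$ is smooth and vanishes on $\operatorname{supp}\nu$. Its derivative at $0$ has rank at least $d-s$. Any limit of $\nu_{0,t}$ as $t\to0$ is a tangent measure carried by the kernel of that derivative.

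In both cases, $\liminf_{h\to0}b(x,h)=0$.

*Step 3—Iteration.* Take $\varepsilon,\theta,C$ from Lemma 7 for $A(x)$. By Step 1 we can choose a small $h_0$ such that $\rho_j=\rho(x,\theta^jh_0)$ is square summable. Put $b_j=b(x,\theta^jh_0)$. By (2) and Step 2, $\liminf b_j=0$.

Choose $j_0$ with $b_{j_0}\le\varepsilon$ and $C\rho_j^2\le\varepsilon^2/2$ for all $j\ge j_0$. By induction, for all $j\ge j_0$,
$$b_j\le\varepsilon\qquad\text{and}\qquad b_{j+1}^2\le\tfrac14b_j^2+C\rho_j^2.$$
Hence $\sum b_j^2<\infty$, and (2) gives
$$\int_0^1b(x,h)^2\frac{dh}h<\infty.\tag{11}$$
By the Besicovitch density theorem, $P|_{E_0}$ has the same upper density as $P$ almost everywhere on $E_0$. Theorem 10 therefore applies to $P|_{E_0}$, and $P(E_0\setminus F_s)=0$.

*Step 4—Necessity.* Let $x$ satisfy (1), and use coordinates $(u,z)\in T_x\times T_x^\perp$. Then $P_{x,h}\star\phi_1$ converges, with all derivatives, to
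$$q_\infty(u,z)=\vartheta(x)(2\pi)^{-(d-s)/2}e^{-|z|^2/2}.\tag{12}$$
This function has a positive eigengap at $0$, and $G_{q_\infty}(u,z)=(0,-z)$ nearby. So (D) and (N) hold. By Lemma 6, $J(x)<\infty$ will follow from (11).

That (11) holds almost everywhere on $F_s$ is a variant of Tolsa (2015). We derive it from the $L^2$ estimate of Dorronsoro (1985). It suffices to work on the graph $\Gamma$ of a compactly supported Lipschitz map $f:\mathbb R^s\to\mathbb R^{d-s}$. For $e=(v,f(v))$ put
$$\Psi(e)=\int_0^\infty\!\!\int\big|f(v)-f(u)-\nabla(f\star\phi_h)(u)(v-u)\big|^2\exp\Big(-\frac{|v-u|}{4h}\Big)du\,\frac{dh}{h^{s+3}} .$$
Integrate over $v$, substitute $v=u+hw$, and apply Plancherel's theorem in $u$. The multiplier satisfies
$$\big|e^{ihw\cdot\xi}-1-ihw\cdot\xi\,e^{-h^2|\xi|^2/2}\big|\le C(1+|w|)^2\min(h^2|\xi|^2,1).$$
Hence $\int\Psi\,dv\le C\|\nabla f\|_2^2$. So $\Psi<\infty$ at $P$-almost every point of $\Gamma\cap F_s$.

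Let $E\subset\Gamma\cap F_s$ be a compact set on which $\Psi\le M$ and $P(B(x,t))\le Mt^s$ for all $t$. The projection of $P|_E$ onto $\mathbb R^s$ has a bounded density. For $x=(u,f(u))\in E$, bound $b(x,h)$ using the plane $L$ through $x$ with slope $\nabla(f\star\phi_h)(u)$. If $e\in E$ is nearest to $y$, then
$$d(y,L)\le d(e,L)+d(y,E),\qquad|y-x|\ge|e-x|/4+d(y,E)/2 .$$
With $C$ now depending also on $M$ and $f$, Fubini's theorem gives
$$\int_E\int_0^\infty b(x,h)^2\frac{dh}h\,dP(x)\le C\int\Big\{M+\int_0^\infty\frac{d(y,E)^2}{h^3}\exp\Big(-\frac{d(y,E)}{2h}\Big)dh\Big\}dP(y)\le C(M+4).$$
Such sets $E$ exhaust $\Gamma\cap F_s$ up to a null set. $\square$

**Proof of Theorem 5.** Fix $x$ satisfying (1), and let $q_\infty$ be as in (12). Norms are taken in $C^4(B(0,1))$.

*Step 1—Linearization.* Let $q$ be close to $q_\infty$. As in Lemma 6, its ridge near $0$ is the zero set of $\Phi_q=\Pi_{T_x^\perp}G_q$, and is a graph passing close to $0$. A ridge point $(u,z)$ nearest to $0$ therefore exists, lies close to $0$, and solves
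$$\Phi_q(u,z)=0,\qquad u-\big[(\partial_z\Phi_q)^{-1}\partial_u\Phi_q\big]^Tz=0 .$$
The left sides are continuously differentiable in $(q,u,z)$, and equal $(-z,u)$ when $q=q_\infty$. By the implicit function theorem, the nearest point is unique and is a $C^1$ function $\Xi(q)$.

Since $\nabla q_\infty(0)=0$, the variation of $\Pi_q$ does not contribute to the derivative at $q_\infty$. Thus, as $q,q'\to q_\infty$,
$$\Xi(q')-\Xi(q)=\Pi_{T_x^\perp}\nabla(q'-q)(0)/q_\infty(0)+o(\|q'-q\|).\tag{13}$$

*Step 2—Central limit theorem.* Put $m_n=nh^s$, $W_i=(Y_i-x)/h$ and $\varphi=\phi_{\sqrt{1-a}}$. The rescaled estimator is
$$\hat q_n=m_n^{-1}\sum_i\varphi(\cdot-W_i),$$
and its mean is $q_n=P_{x,h}\star\phi_1\to q_\infty$. By (1), for continuous and rapidly decreasing $\psi$,
$$h^{-s}\mathbb E\psi(W_1)\to\vartheta(x)\int\psi(u,z)\phi_{\sqrt a}(z)\,du\,dz.\tag{14}$$
Each derivative of $\hat q_n$ therefore has variance $O(1/m_n)$, uniformly on $B(0,1)$. Sobolev embedding gives $\|\hat q_n-q_n\|=O_P(m_n^{-1/2})$.

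By (14), Lyapunov's condition holds for $\sqrt{m_n}\,\partial_z(\hat q_n-q_n)(0)$. Its limiting covariance is the identity times
$$\vartheta(x)\int(\partial_{z_1}\varphi)^2\phi_{\sqrt a}(z)\,du\,dz=\vartheta(x)(2\pi)^{-(d-s)}v .$$
Since $\hat x-x_h=h\{\Xi(\hat q_n)-\Xi(q_n)\}$, the first assertion follows from (12) and (13).

*Step 3—Bootstrap.* The same variance bound gives $\|\hat q_n^*-\hat q_n\|=O_P(m_n^{-1/2})$. By Chebyshev's inequality, $m_n^{-1}\sum_i\psi(W_i)$ converges in probability to the limit in (14). So the conditional covariance converges, and the conditional Lyapunov condition holds, in probability. Applying (13) to $\hat q_n^*$ and $\hat q_n$ gives the bootstrap limit. The coverage statement follows because the norm of the limit has a continuous distribution. $\square$
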